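# How Different Can a Placebo Sample Be? Sharp Bounds on the Bias That Remains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A placebo sample measures confounding bias among people whom the exposure cannot affect. These people are rarely like the people of interest. We ask what their bias says about the primary sample when the unmeasured confounders act in the same way in both samples but are distributed differently. Let the confounders change the mean outcome by at most $\delta$, the odds of exposure by a factor of at most $\Gamma_A$, and the odds of sample membership by a factor of at most $\Gamma_S$. We find the exact joint range of the two biases in closed form. It follows that subtracting the placebo contrast leaves a worst-case bias of exactly
$$2\delta\,\frac{\sqrt{\Gamma_A}-1}{\sqrt{\Gamma_A}+1}\,\frac{\sqrt{\Gamma_S}-1}{\sqrt{\Gamma_S}+1},$$
which is below the worst-case bias of ignoring the placebo sample if and only if $\Gamma_S<9$. A null placebo result multiplies the worst-case bias by exactly $(\Gamma_S-1)/(\Gamma_S+1)$. We also give sharp bounds on the treatment effect and efficient estimators of those bounds.

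## 1 Introduction

Many observational studies contain a subgroup on which the exposure is known to have no effect. Any exposure–outcome association in that subgroup is bias. Ye, Chen and Zhang (2022), henceforth YCZ, call it a *placebo sample*; see also Piccininni and Stensrud (2024). YCZ identify the causal effect in the remaining *primary sample* by assuming that the two samples have equal confounding bias. Their sufficient condition for equality is that the unmeasured confounders have the same effect on the outcome in both samples, and the same distribution within each exposure group.

The requirement on distributions is hard to defend, because a placebo sample is chosen for being different. In YCZ's study of the earned income tax credit (EITC), the primary sample has at most a high school education, the placebo sample consists of college graduates, and the suspected confounders are smoking and drinking. How different can the two samples be before the placebo sample stops being useful?

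Existing work approaches this question in three ways. One takes the relation between the two biases as an input supplied by the analyst (Manski and Pepper, 2018; Rambachan and Roth, 2023; Rohde and Hazlett, 2023). A second models the confounders. It includes bias formulas and bounds for interactions (VanderWeele et al., 2012; Mathur et al., 2022), difference-in-differences (DID) analyses that bound period-specific confounding or confounding of trends (Keele et al., 2019; Wang et al., 2026), and sensitivity analyses restricted by a control outcome in the same subjects (Rosenbaum, 2023). The third, and the closest, is the marginal sensitivity analysis in YCZ's Supplement S1.3, which bounds the association between the confounders and sample membership. Its bounds depend on the origin of the outcome scale and do not shrink as confounding becomes weak.

This article derives the relation between the two biases from a model in which the samples share a confounding mechanism. The set of possible pairs of biases has an explicit description, for confounders of any dimension. It tells us when subtracting the placebo contrast helps, how far a null placebo result corroborates a finding, and when the placebo sample reveals the direction of bias. We know of no earlier sharp answer to these questions. The results also cover DID with repeated cross sections whose unobserved composition changes over time.

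## 2 Methods

### 2.1 Nonparametric partial identification

We observe $n$ independent copies of $O=(Y,A,S,X)$. Here $A$ is a binary exposure, $Y=Y^{(A)}$ is an integrable outcome, $X$ holds baseline covariates, and $S=1$ marks the primary sample. The target is
$$\theta_0=E\{Y^{(1)}-Y^{(0)}\mid S=1,A=1\}.$$
Write $\mu_{sa}(x)=E(Y\mid S=s,A=a,X=x)$, $\Delta_s=\mu_{s1}-\mu_{s0}$, and $\pi_{sa}(x)=P(S=s,A=a\mid X=x)$.

**Assumption 1 (Placebo sample).** $Y^{(1)}=Y^{(0)}$ almost surely on $\{S=0\}$.

**Assumption 2 (Positivity).** For some $\epsilon>0$, $\pi_{sa}(X)\ge\epsilon$ almost surely for all $s,a$.

The confounding bias in sample $s$ is
$$B_s(X)=E\{Y^{(0)}\mid S=s,A=1,X\}-E\{Y^{(0)}\mid S=s,A=0,X\}.$$
Assumption 1 gives $B_0=\Delta_0$, and
$$\theta_0=E\{\Delta_1(X)-B_1(X)\mid S=1,A=1\}.\tag{1}$$
Replacing $B_1$ by $0$ in (1) gives the naive estimand $\theta_{\rm naive}$. Replacing it by $\Delta_0$ gives YCZ's estimand, which we call $\theta_{\rm pl}$.

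Fix $\Gamma_A=e^{\gamma_A}>1$, $\Gamma_S=e^{\gamma_S}\ge1$ and $\delta>0$.

**Assumption 3 (Shared confounding mechanism).** There is an unmeasured $U$ with $A\perp(Y^{(0)},Y^{(1)})\mid U,S,X$. There are $[0,1]$-valued functions $u_A,u_Y,u_S$ of $(U,X)$, and unrestricted functions $\alpha_s,\nu_s,\zeta$, such that

1. $\operatorname{logit}P(A=1\mid U,S,X)=\alpha_S(X)+\gamma_Au_A$;
2. $E\{Y^{(0)}\mid U,S,X\}=\nu_S(X)+\delta u_Y$;
3. $\operatorname{logit}P(S=1\mid U,A=0,X)=\zeta(X)+\gamma_Su_S$.

Part 1 is Rosenbaum's (2002) sensitivity model with the same $u_A$ in both samples. A shared term of this kind also underlies the generic biases of Rosenbaum (2006). Part 2 is YCZ's condition of no additive $S$–$U$ interaction, together with a bound on the effect of $U$. For outcomes in $[0,1]$, that bound is automatic with $\delta=1$. Part 3 measures how much the samples differ, and by part 1 it also holds given $A=1$, with another intercept.

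The two samples may have any exposure rates and outcome levels, and no monotonicity is assumed. When $\Gamma_S=1$, YCZ's sufficient condition holds and $B_1=B_0$. Their marginal sensitivity model with parameter $\Gamma$ implies part 3 with $\Gamma_S=\Gamma^2$. What we add is therefore part 1 and the bound $\delta$. Supplement §S1 discusses these additions.

Before stating the result, consider two ways in which the samples could differ. A single binary trait might raise both exposure and outcome, and be more *prevalent* in one sample. The two biases then have the same sign but different sizes. Alternatively, one trait might raise exposure and another raise the outcome, with a different *association* between the traits in each sample. The biases can then have opposite signs. It turns out that these two configurations produce every possible pair of biases.

Define
$$t_A=\frac{\sqrt{\Gamma_A}-1}{\sqrt{\Gamma_A}+1},\qquad t_S=\frac{\sqrt{\Gamma_S}-1}{\sqrt{\Gamma_S}+1},\qquad \tau=\frac{\Gamma_S-1}{\Gamma_S+1},\qquad M=\delta t_A.$$
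The largest possible bias in a single sample is $M$. This is the known bound on total variation by Hilbert's projective distance (Cohen and Fausti, 2023, Theorem 5.1). Let
$$K=\frac4{1-t_A^2},\qquad m(y)=\frac{Ky}{(1-y)^2+Ky},\qquad z(\beta)=\frac{\sqrt{1-t_A^2\beta}-\sqrt{1-\beta}}{\sqrt{1-t_A^2\beta}+\sqrt{1-\beta}}.$$
The function $m$ is an increasing bijection of $[0,1]$, and $z$ is its inverse. Differences in association and in prevalence give, respectively, the sets
$$\mathcal L=\{(\beta_0,\beta_1)\in[-1,1]^2:\ |\beta_1-\beta_0|\le\tau(1-\beta_0\beta_1)\},$$
$$\mathcal D=\{(\beta_0,\beta_1)\in[0,1]^2:\ z(\beta_0)\le\Gamma_Sz(\beta_1),\ z(\beta_1)\le\Gamma_Sz(\beta_0)\}.$$

**Theorem 1.** *Under Assumptions 1–3, almost surely*
$$\big(B_0(X),B_1(X)\big)/M\ \in\ \mathcal R:=\mathcal L\cup\mathcal D\cup(-\mathcal D).$$
*Conversely, for any law of $(X,S,A)$ satisfying Assumption 2, every point of $\mathcal R$ is attained under Assumptions 1–3 with $U$ a pair of binary variables.*

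Proofs of the results in this section are in Supplement §S2. The first consequence answers the question in the title.

**Theorem 2.** *Over all laws satisfying Assumptions 1–3,*
$$\max|\theta_{\rm pl}-\theta_0|=2\delta\,t_At_S,\qquad \max|\theta_{\rm naive}-\theta_0|=\delta\,t_A.$$
*The first maximum is smaller than the second if and only if $\Gamma_S<9$.*

Since $2\delta t_At_S\le\delta\gamma_A\gamma_S/8$, the error of the placebo correction is a product of the strength of confounding and the dissimilarity of the samples. It is small if either is small. The threshold $9$ does not depend on $\delta$, $\Gamma_A$ or the exposure rates.

Theorem 2 takes the worst case over the placebo contrast. Theorem 1 also lets us use its observed value. The section of $\mathcal R$ at $\beta_0=\beta$ is the interval $[-\Psi(-\beta),\Psi(\beta)]$, which contains $\beta$, where
$$\Psi(\beta)=\max\Big\{\frac{\beta+\tau}{1+\tau\beta},\ \psi(\beta)\Big\},\qquad 
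\psi(\beta)=\begin{cases}m\big(\min\{1,\Gamma_Sz(\beta)\}\big),&\beta\ge0,\\[2pt]-m\big(z(-\beta)/\Gamma_S\big),&\beta<0.\end{cases}$$
Put $G_L(v)=M\Psi(v/M)$ and $G_U(v)=-M\Psi(-v/M)$.

**Proposition 1.** *(a) Under Assumptions 1–3, $|\Delta_0(X)|\le M$ almost surely and $\theta_0\in[\theta_L,\theta_U]$, where*
$$\theta_j=E\{\Delta_1(X)-G_j(\Delta_0(X))\mid S=1,A=1\},\qquad j=L,U.$$

*(b) Take any observed law satisfying Assumption 2 and $|\Delta_0(X)|\le M$. Every value in $[\theta_L,\theta_U]$ equals $\theta_0$ for some law that satisfies Assumptions 1–3 and reproduces the law of $(X,S,A)$ and all four functions $\mu_{sa}$. If $Y$ is binary and $\delta\le\mu_{s0}(X)\le1-\delta$ for $s=0,1$, the entire observed law can be reproduced.*

Outside this binary case, sharpness is relative to the means and propensities. Further features of the outcome distribution could narrow the interval.

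Two special cases make common informal arguments exact.

- **A null placebo result.** If $\Delta_0\equiv0$, the interval is $\theta_{\rm naive}\pm\tau M$. The worst-case bias is multiplied by $(\Gamma_S-1)/(\Gamma_S+1)$.
- **The direction of bias.** A nonzero $\Delta_0(x)$ forces $B_1(x)$ to be nonzero with the same sign if and only if $|\Delta_0(x)|>\tau M$.

It is tempting to take $U$ to be one binary variable, as in Rosenbaum and Rubin (1983). That would mislead here. With binary $U$, $B_0(x)=0$ only if $u_A$ or $u_Y$ is almost surely constant given $x$. A null placebo result would then appear to rule out all bias, for every $\Gamma_S$.

### 2.2 Estimation and semiparametric inference

Theorem 2 gives a simple procedure: take any confidence interval for $\theta_{\rm pl}$, such as YCZ's doubly robust interval, and move each end outward by $2\delta t_At_S$. The result covers $\theta_0$ whenever the original covers $\theta_{\rm pl}$.

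To estimate the sharp bounds, fix $j\in\{L,U\}$ and write $G=G_j$. On $I=[-M+\epsilon,M-\epsilon]$, this function is continuous and consists of finitely many analytic pieces. Let $\mathcal K$ be its set of break points in $I$, and $G'$ its right derivative. With $\eta=(\mu,\pi)$ and the argument $X$ suppressed, define
$$\begin{aligned}\phi(O;\eta)={}&SA\{Y-\mu_{10}-G(\Delta_0)\}-S(1-A)\frac{\pi_{11}}{\pi_{10}}(Y-\mu_{10})\\&-G'(\Delta_0)(1-S)\Big\{A\frac{\pi_{11}}{\pi_{01}}(Y-\mu_{01})-(1-A)\frac{\pi_{11}}{\pi_{00}}(Y-\mu_{00})\Big\}.\end{aligned}$$
Let $\hat\theta_j=\sum_i\phi(O_i;\hat\eta)/\sum_iS_iA_i$, where $\hat\eta$ is cross-fitted over a fixed number of folds (Chernozhukov et al., 2018). For $\Gamma_S=1$, $G$ is the identity and this is YCZ's doubly robust estimator.

**Assumption 4.** (a) $Y$ and $\hat\mu$ are uniformly bounded, $\hat\pi_{sa}\in[\epsilon,1]$, and $\Delta_0$ and $\hat\Delta_0=\hat\mu_{01}-\hat\mu_{00}$ take values in $I$. (b) $P\{\operatorname{dist}(\Delta_0(X),\mathcal K)\le v\}=O(v)$ as $v\downarrow0$. (c) In each fold, $\|\hat\pi-\pi\|_2+\|\hat\mu-\mu\|_2+\|\hat\Delta_0-\Delta_0\|_\infty=o_P(1)$.

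When $X$ takes finitely many values, (b) says only that no $\Delta_0(x)$ is a break point.

**Theorem 3.** *Under Assumptions 2 and 4, the efficient influence function of $\theta_j$ in the nonparametric model is ${\rm EIF}_j=\{\phi(O;\eta)-SA\theta_j\}/E(SA)$. Moreover,*
$$\hat\theta_j-\theta_j=O_P(n^{-1/2}+r_n),\qquad r_n=\max_{\rm folds}\big\{\|\hat\pi-\pi\|_2\|\hat\mu-\mu\|_2+\|\hat\Delta_0-\Delta_0\|_\infty^2\big\}.$$
*If $r_n=o_P(n^{-1/2})$, then $\sqrt n(\hat\theta_j-\theta_j)\to N\{0,E({\rm EIF}_j^2)\}$ in distribution.*

In that case, provided the variances are positive, the lower Wald limit for $\theta_L$ and the upper Wald limit for $\theta_U$ form an asymptotically valid confidence interval for $\theta_0$. The squared term in $r_n$ comes from the nonlinearity of $G$. Unlike the simple procedure, this one needs a consistent estimate of $\Delta_0$.

## 3 Numerical study

Table 1 evaluates Theorem 1 at $\Gamma_A=4$. Without a placebo sample, every interval would be $[-1,1]$. Differences in association determine the bounds when the placebo contrast is small. Differences in prevalence take over as it approaches $M$, so neither part of $\mathcal R$ can be dropped. Even at $\Gamma_S=9$, where plain subtraction gains nothing in the worst case, the observed placebo contrast remains informative.

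**Table 1.** Exact range of $B_1/M$ given $\beta_0=\Delta_0/M$. A star marks an endpoint attained in $\mathcal D$ but not in $\mathcal L$. The last row is the ratio of the two maxima in Theorem 2.

| $\beta_0$ | $\Gamma_S=1.5$ | $\Gamma_S=2$ | $\Gamma_S=4$ | $\Gamma_S=9$ |
|---|---|---|---|---|
| 0 | $[-0.20,0.20]$ | $[-0.33,0.33]$ | $[-0.60,0.60]$ | $[-0.80,0.80]$ |
| 0.25 | $[0.05,0.43]$ | $[-0.09,0.54]$ | $[-0.41,0.74]$ | $[-0.69,0.94^*]$ |
| 0.50 | $[0.33,0.65^*]$ | $[0.20,0.75^*]$ | $[-0.14,0.95^*]$ | $[-0.50,1^*]$ |
| 0.75 | $[0.60^*,0.88^*]$ | $[0.50^*,0.95^*]$ | $[0.27,1^*]$ | $[-0.13,1^*]$ |
| 1 | $[0.96^*,1]$ | $[0.90^*,1]$ | $[0.67^*,1]$ | $[0.39^*,1]$ |
| $2t_S$ | 0.20 | 0.34 | 0.67 | 1.00 |

## 4 Application: The EITC and low birth weight

We illustrate with the estimates that YCZ report for the data of Hoynes et al. (2015); we have not reanalysed the data. In percentage points of low birth weight, their naive regression estimate is $1.95$. Their placebo-corrected regression estimate is $-0.57$, with 95% interval $(-1.10,-0.03)$. The average placebo contrast is thus about $2.5$, and $M$ must be at least that large. For illustration take $\delta=10$ points and $\Gamma_A=4$, so that $M=3.33$.

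The allowance in Theorem 2 is $6.67\,t_S$. It reaches the size of the point estimate at $\Gamma_S\approx1.41$. If the placebo contrast were constant across covariate cells, Proposition 1 would raise this value to about $1.59$, with the bound attained in $\mathcal D$.

At $\Gamma=1.01$, YCZ's sensitivity analysis moves the upper confidence limit by about $0.10$. Under our additional assumptions, the corresponding $\Gamma_S=1.01^2$ moves it by $0.033$. The original limit is so close to zero that the widened interval still reaches zero near $\Gamma_S=1.02$. The sign of the estimate tolerates a moderate difference between the samples, while its statistical significance does not.

---

# Supplement to "How Different Can a Placebo Sample Be?"

Section S1 discusses Assumption 3, and Section S2 contains the proofs. Except where averages over $X$ appear, we condition on $X=x$ and drop it from the notation.

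Note that $t_A=\tanh(\gamma_A/4)$, $t_S=\tanh(\gamma_S/4)$ and $\tau=\tanh(\gamma_S/2)$. For $h\ge0$,
$$\tanh(v+h)-\tanh(v-h)=\frac{2\sinh2h}{\cosh2v+\cosh2h}\le2\tanh h.\tag{S1}$$
In particular, two probabilities whose log odds differ by $\lambda$ differ by at most $\tanh(|\lambda|/4)$.

## S1 Additional detail

### S1.1 Departures from a shared mechanism

The product in Theorem 2 depends on $u_A$ being shared. Let $t=\min(t_A,t_S)$, let $U$ be binary, and let $u_Y=U$. Set $P(U=1\mid S,A)=(1+t)/2$ if $S=A$, and $(1-t)/2$ otherwise. Every conditional odds ratio of $U$ with $A$ or $S$ is within the permitted range, yet $B_1-B_0=2\delta\min(t_A,t_S)$.

Small departures cost little. Suppose that, in the primary sample only, parts 1 and 2 of Assumption 3 have extra terms $\gamma'u'$ and $\delta'u''$, with $\gamma',\delta'\ge0$ and $u',u''\in[0,1]$. Then
$$|B_1-B_0|\le2\delta t_At_S+\delta\tanh(\gamma'/4)+\delta'\tanh\{(\gamma_A+\gamma')/4\}.$$
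Indeed, the first extra term only tilts the law of $U$ given $S=A=1$ by $e^{\gamma'u'}$, and the second adds its own confounding bias in the primary sample. The one-sample bound applies to each.

### S1.2 Samples that are comparable at baseline

Suppose parts 1 and 2 hold and $S\perp U\mid X$. If the exposure rates differ, conditioning on $A$ generally makes $S$ and $U$ dependent, so YCZ's sufficient condition fails. The resulting error is only quadratic in the strength of confounding:
$$|B_1-B_0|\le\frac{\delta t_A^2}{2(1-t_A^2)}\,|\log\Omega|,\qquad \Omega=\frac{\pi_{11}\pi_{00}}{\pi_{10}\pi_{01}}.$$

To prove this, let $e_\alpha=\operatorname{expit}(\alpha+\gamma_Au_A)$. By (S1), its values lie in an interval of length $t_A$. Up to a constant, the log odds in part 3 equal $-\int_{\alpha_0}^{\alpha_1}e_\alpha\,d\alpha$. So part 3 holds with $\gamma_S=t_A|\alpha_1-\alpha_0|$.

Next, with $\bar e_\alpha=E(e_\alpha)$,
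$$\frac{d}{d\alpha}\operatorname{logit}\bar e_\alpha=1-\frac{\operatorname{var}(e_\alpha)}{\bar e_\alpha(1-\bar e_\alpha)}.$$
When exposure has probability $e_\alpha$, the last ratio equals $E(e_\alpha\mid A=1)-E(e_\alpha\mid A=0)$. By the one-sample bound it is at most $t_A^2$. Hence $|\alpha_1-\alpha_0|\le|\log\Omega|/(1-t_A^2)$. Now apply Theorem 2 at $x$ and use $t_S\le\gamma_S/4$.

## S2 Technical proofs

### S2.1 Reduction to two-by-two tables

Put $C=\cosh(\gamma_A/2)$ and $Q(y)=1+2Cy+y^2$. Then $K=2+2C\ge4$ and $m(y)=Ky/Q(y)\le1$ for all $y\ge0$.

A *table* is a nonzero vector $T=(a,b,c,d)\ge0$, with rows $(a,b)$ and $(c,d)$ and row sums $r=a+b$ and $r'=c+d$. Define the scale-invariant function
$$F(T)=\frac{K(ad-bc)}{r^2+2Crr'+r'^2}.$$
Call $T_0,T_1$ *close* if, after rescaling one of them, $T_0\le T_1\le\Gamma_ST_0$ cell by cell. This relation is symmetric.

Let $P_{s0}$ and $P_{s1}$ be the laws of $U$ among the unexposed and the exposed in sample $s$. By Bayes' rule, parts 1 and 3 of Assumption 3 are equivalent to
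$$dP_{s1}\propto e^{\gamma_Au_A}dP_{s0},\qquad dP_{10}\propto e^{\gamma_Su_S}dP_{00}.\tag{S2}$$
Part 2 and the conditional independence give $B_s=\delta\int u_Y\,d(P_{s1}-P_{s0})$.

The next lemma moves the confounder to the corners of a cube, a familiar step in sensitivity analysis (compare Rosenbaum and Krieger, 1990).

**Lemma S1.** *Under Assumption 3 there are close tables with $B_s=MF(T_s)$. Conversely, any two close tables yield laws of $U=(W,Z)\in\{0,1\}^2$ that satisfy (S2) with $u_A=W$, and for which $u_Y=Z$ gives $B_s=MF(T_s)$.*

*Proof.* Given $U$, draw independent Bernoulli variables $W$ and $Z$ with means $(e^{\gamma_Au_A}-1)/(\Gamma_A-1)$ and $u_Y$. Then $E(\Gamma_A^W\mid U)=e^{\gamma_Au_A}$. Let $\tilde a,\tilde b,\tilde c,\tilde d$ be the probabilities of $(W,Z)=(1,1),(1,0),(0,1),(0,0)$ when $U\sim P_{s0}$. Then
$$\frac{B_s}{\delta}=\frac{\Gamma_A\tilde a+\tilde c}{\Gamma_A\tilde r+\tilde r'}-\frac{\tilde a+\tilde c}{\tilde r+\tilde r'}=\frac{(\Gamma_A-1)(\tilde a\tilde d-\tilde b\tilde c)}{(\Gamma_A\tilde r+\tilde r')(\tilde r+\tilde r')}.$$
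Set $T_s=(\sqrt{\Gamma_A}\,\tilde a,\sqrt{\Gamma_A}\,\tilde b,\tilde c,\tilde d)$. Because $\Gamma_A^{1/2}-\Gamma_A^{-1/2}=Kt_A$, the last expression equals $t_AF(T_s)$. The second relation in (S2) makes $T_0$ and $T_1$ close.

For the converse, divide the first row of $T_s$ by $\sqrt{\Gamma_A}$ and normalize to get $P_{s0}$. Tilt it by $\Gamma_A^W$ to get $P_{s1}$. Closeness supplies $u_S$, and the same calculation applies. ∎

Write $\ell(\beta)=\log\{(1+\beta)/(1-\beta)\}$. On $(-1,1)^2$, membership in $\mathcal L$ means $|\ell(\beta_1)-\ell(\beta_0)|\le\gamma_S$. For a table with positive cells, put $y=r/r'$, $p=a/r$ and $q=c/r'$. Then
$$F(T)=m(y)(p-q)\in(-1,1).\tag{S3}$$
Since $(1+y)^2\le Q(y)$ and $1-m(y)=(1-y)^2/Q(y)$,
$$k(y):=\frac{d\log m}{d\log y}=\frac{1-y^2}{Q(y)}\quad\text{satisfies}\quad k^2\le1-m.\tag{S4}$$

### S2.2 Changing the diagonal cells

**Lemma S2 (Both diagonal cells).** *For a positive table, $f(v)=F(ae^v,b,c,de^v)$ satisfies $\frac{d}{dv}\ell(f)\le1$.*

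*Proof.* Along the path, let $D=p-q$ and $J=p+q-1$. Then $(\log y)'=J$ and
$$D'=p(1-p)+q(1-q)=\tfrac12(1-D^2-J^2).$$
By (S3), the inequality $2kDJ-J^2\le k^2D^2$, and (S4),
$$f'=\frac m2(1-D^2-J^2+2kDJ)\le\frac m2(1-mD^2)=\frac{m-f^2}2\le\frac{1-f^2}2.$$
Finally, $\ell'(f)=2/(1-f^2)$. ∎

**Lemma S3 (One diagonal cell).** *Fix $b,c,d>0$ and let $f(a)=F(a,b,c,d)$. Suppose $a_0<a_1$ and $0<\beta_0=f(a_0)<\beta_1=f(a_1)$.*

*(a) If $\beta_0+\beta_1\ge1$, then $z(\beta_1)/z(\beta_0)\le a_1/a_0$.*

*(b) If $\beta_0+\beta_1<1$, then $\ell(\beta_1)-\ell(\beta_0)\le\log(a_1/a_0)$.*

*Proof of (a).* Rescale so that $c+d=1$. Then $y=a+b$ and $f=K\{(1-c)y-b\}/Q(y)$. At a point where $f>0$, write $z$ for $z(f)\in(0,1)$. The equation $f=m(z)$ rearranges to
$$(y-z)(1-yz)=(cy+b)Q(z)>0.$$
The two factors on the left cannot both be negative, so $w:=y-z>0$. With $V=1-yz-cQ(z)$, the equation becomes
$$wV=(cz+b)Q(z).\tag{S5}$$
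Thus $V>0$. In passing from $a_0$ to $a_1$, both $y$ and $z$ increase. Hence $V$ decreases and, by (S5), $w$ increases.

Define
$$N(z)=cQ(z)/z+2C+2z,\qquad H(z)=1-z^2-cQ(z).$$
Then $H(z)=V+wz>0$ and $Q(z)-V=z\{N(z)+w\}$. Substituting (S5) into $a=z+w-b$ gives
$$\frac az=1+\frac{cQ(z)+bw}{V}+b\,\frac{N(z)}{H(z)}\Big(1+\frac{wz}{V}\Big).\tag{S6}$$
Let $z_i=z(\beta_i)$. We must show $a_1/z_1\ge a_0/z_0$. By (S6) and the monotonicity just noted, it suffices to show $N(z_1)/H(z_1)\ge N(z_0)/H(z_0)$.

Put $\Sigma=z_0+z_1$ and $g=\sqrt{z_0z_1}$. Expanding in powers of $c$,
$$\begin{aligned}&\frac{g^2}{z_1-z_0}\{N(z_1)H(z_0)-N(z_0)H(z_1)\}\\&\quad=c^2Q(z_0)Q(z_1)+c\{\Sigma^2-1+(4C\Sigma+4C^2-2)g^2+3g^4\}+2g^2(1+C\Sigma+g^2)\\&\quad=c(1+c)\{(\Sigma+2Cg)^2-(1-g)^4\}+2(1+C\Sigma+g^2)\{c(1-g)-g\}^2.\end{aligned}\tag{S7}$$
The second equality follows by comparing the three coefficients and using
$$Q(z_0)Q(z_1)=(1-g^2)^2+\Sigma^2+4C^2g^2+2C\Sigma(1+g^2).$$
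Now $\beta_i/(1-\beta_i)=Kz_i/(1-z_i)^2$, and $\beta_0+\beta_1\ge1$ exactly when the product of these two odds is at least one. Therefore
$$\beta_0+\beta_1\ge1\iff Kg\ge(1-z_0)(1-z_1)\iff\Sigma+2Cg\ge(1-g)^2,\tag{S8}$$
with equality holding simultaneously. Both terms in the last line of (S7) are thus nonnegative, which proves (a).

*Proof of (b).* For $\beta>0$, the inequality $f(a)\ge\beta$ says that a concave quadratic in $a$ is nonnegative. Hence
$$\{a:f(a)\ge\beta\}\ \text{is an interval for every }\beta>0.\tag{S9}$$

First we show that $\dot f:=df/d\log a\le3/8$ wherever $0<f\le1/2$. Put $\rho=\sqrt{1-m}$. By (S3) and (S4),
$$\dot f=mp(1-p)+pkf\le mp(1-p)+p\rho f.$$
If $m\ge1/2$, use $f\le1/2$ and maximize over $p$:
$$\dot f\le\frac{(m+\rho/2)^2}{4m}=\frac14\Big(1-\rho^2+\rho+\frac{\rho^2}{4m}\Big)\le\frac14\Big(\frac54+\frac14\Big)=\frac38.$$
If $m<1/2$, use $f\le mp$ to get $\dot f\le mp\{1-(1-\rho)p\}$. As $\rho>1/2$, this bound increases in $p$ on $[0,1]$. So $\dot f\le m\sqrt{1-m}\le2^{-3/2}<3/8$.

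It follows that $d\ell(f)/d\log a\le1$ wherever $0<f\le1/2$. If $\beta_1\le1/2$, integrate from $a_0$ to the first later point at which $f=\beta_1$. By (S9), $f$ stays in $[\beta_0,\beta_1]$ on this range, and (b) follows.

Suppose now that $\beta_1>1/2$. Put $\beta_*=1-\beta_1\in(\beta_0,1/2)$ and $z_*=z(\beta_*)$, and choose $a_*\in(a_0,a_1)$ with $f(a_*)=\beta_*$. The case just proved and part (a) give
$$\ell(\beta_*)-\ell(\beta_0)\le\log(a_*/a_0),\qquad \log(z_1/z_*)\le\log(a_1/a_*).$$
It remains to show $\ell(\beta_1)-\ell(\beta_*)\le\log(z_1/z_*)$. This is the inequality $h(z_1)\le h(z_*)$ for
$$h(z)=\frac{e^{\ell(m(z))}}z=\frac1z+\frac{2K}{(1-z)^2}.$$
The equality case of (S8) gives $(1-z_*)^2(1-z_1)^2=K^2z_*z_1$. Hence, as $K\ge4$,
$$h(z_1)-h(z_*)=\frac{z_1-z_*}{z_*z_1}\Big\{\frac{2(2-z_*-z_1)}K-1\Big\}\le0.\qquad∎$$

### S2.3 Proof of Theorem 1

*Necessity.* By Lemma S1, we must show that $(\beta_0,\beta_1)=(F(T_0),F(T_1))$ lies in $\mathcal R$ whenever $T_0\le T_1\le\Gamma_ST_0$.

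Adding one positive constant to all eight cells preserves these inequalities. Since $F$ is continuous and $\mathcal R$ is closed, we may assume all cells are positive. Exchanging the tables exchanges $\beta_0$ and $\beta_1$. Exchanging the columns of both tables changes both signs. Both operations preserve closeness and $\mathcal R$, and $\mathcal R$ contains the diagonal. Two cases remain.

*Case 1: $\beta_0\le0\le\beta_1$.* Let $\lambda_s=\log\{ad/(bc)\}$ be the log odds ratio of $T_s$. Then $\lambda_0\le0\le\lambda_1$, and closeness gives $\lambda_1-\lambda_0\le2\gamma_S$. By (S3) and (S1), $|\beta_s|\le\tanh(|\lambda_s|/4)$, that is, $|\ell(\beta_s)|\le|\lambda_s|/2$. Thus $\ell(\beta_1)-\ell(\beta_0)\le\gamma_S$, and the pair lies in $\mathcal L$.

*Case 2: $0<\beta_0<\beta_1$.* Let $\beta_{\min}\le\beta_0$ be the minimum of $F$ on the box $\{T:T_1/\Gamma_S\le T\le T_1\}$. Every table in the box is close to $T_1$. The set $\{\beta:(\beta,\beta_1)\in\mathcal R\}$ is an interval containing $\beta_1$, so it suffices to show $(\beta_{\min},\beta_1)\in\mathcal R$. If $\beta_{\min}\le0$, this is Case 1.

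Otherwise $F>0$ on the box. There $F$ decreases in $b$ and in $c$, because its numerator decreases and its denominator increases. A minimizer therefore shares the cells $b,c$ with $T_1$. By (S9), we can move $a$ to an endpoint of its range without increasing $F$. The same holds for $d$, since $F(a,b,c,d)=F(d,c,b,a)$.

As $\beta_{\min}<\beta_1$, some minimizer is thus obtained from $T_1$ by dividing $a$, or $d$, or both by $\Gamma_S$. If both are divided, Lemma S2 puts $(\beta_{\min},\beta_1)$ in $\mathcal L$. If only one is divided, Lemma S3 puts it in $\mathcal D$ or $\mathcal L$.

*Attainment.* For a point of $\mathcal L$, take
$$T_s=(1+\beta_s,\ 1-\beta_s,\ 1-\beta_s,\ 1+\beta_s).$$
For a point of $\mathcal D$, take $T_s=(z(\beta_s),0,0,1)$. For a point of $-\mathcal D$, take the tables for its negative and exchange the columns. In every case the tables are close and $F(T_s)=\beta_s$.

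We turn these tables into a full-data law, allowing $(\beta_0,\beta_1)\in\mathcal R$ to be any measurable function of $x$. Take any law of $(X,S,A)$ satisfying Assumption 2 and any integrable functions $\mu_{00},\mu_{10},\mu_{11}$.

1. Given $(X,S,A)$, draw $U=(W,Z)$ from the law $P_{SA}$ supplied by Lemma S1.
2. Draw $Y^{(0)}$ from a law that depends only on $(U,S,X)$ and has mean
$$\mu_{S0}(X)+\delta\{Z-P_{S0}(Z=1)\}.\tag{S10}$$
3. If $S=0$, set $Y^{(1)}=Y^{(0)}$. If $S=1$, draw $Y^{(1)}$ independently from a law that depends only on $X$ and has mean $\mu_{11}(X)$.

Assumptions 1–3 hold, and $B_s=M\beta_s$. The observed regression functions are $\mu_{00}$, $\mu_{10}$, $\mu_{11}$ and $\mu_{01}=\mu_{00}+M\beta_0$. ∎

### S2.4 Proof of Theorem 2

By (1), $\theta_{\rm naive}-\theta_0$ and $\theta_{\rm pl}-\theta_0$ are averages of $B_1$ and $B_1-B_0$, respectively. Since $\mathcal R\subset[-1,1]^2$ contains $(1,1)$, the naive maximum is $M$. It remains to show that $\max_{\mathcal R}|\beta_1-\beta_0|=2t_S$.

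On $\mathcal L$, the bound follows from (S1) with $h\le\gamma_S/4$. It is attained at $(-t_S,t_S)$.

On $\mathcal D$, let $\rho(y)=\sqrt{1-m(y)}$. For $0<y<1$, (S4) gives
$$\Big|\frac{d\rho}{d\log y}\Big|=\frac{mk}{2\rho}\le\frac m2=\frac{1-\rho^2}2,$$
so $|d\ell(\rho)/d\log y|\le1$. With $\rho_s=\sqrt{1-\beta_s}$, it follows that $(\rho_0,\rho_1)\in\mathcal L$; the boundary cases follow by continuity. Since $\rho_0+\rho_1\le1+\rho_0\rho_1$,
$$|\beta_1-\beta_0|=|\rho_1-\rho_0|(\rho_0+\rho_1)\le\tau(1-\rho_0^2\rho_1^2)\le\tau=\frac{2t_S}{1+t_S^2}\le2t_S.$$
The set $-\mathcal D$ follows by symmetry. Finally, $2t_S<1$ if and only if $\sqrt{\Gamma_S}<3$. ∎

### S2.5 Proof of Proposition 1

Theorem 1 and $B_0=\Delta_0$ give $|\Delta_0|\le M$ and $G_U(\Delta_0)\le B_1\le G_L(\Delta_0)$. With (1), this proves (a).

For (b), fix $\omega\in[0,1]$ and apply the construction in §S2.3 with
$$M\beta_0=\Delta_0,\qquad M\beta_1=\omega G_L(\Delta_0)+(1-\omega)G_U(\Delta_0).$$
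It reproduces the law of $(X,S,A)$ and the four regression functions, and it has $\theta_0=\omega\theta_L+(1-\omega)\theta_U$. In the binary case, the stated condition keeps (S10) in $[0,1]$, so all outcomes can be taken to be Bernoulli. Their means then determine the observed law. ∎

### S2.6 Proof of Theorem 3

Let $\tilde\eta$ be a fixed nuisance value satisfying Assumption 4(a). Put
$$R_{sa}=(\pi_{11}-\pi_{sa}\tilde\pi_{11}/\tilde\pi_{sa})(\mu_{sa}-\tilde\mu_{sa}).$$
Conditioning on $X$ gives
$$\begin{aligned}E\{\phi(O;\tilde\eta)-SA\theta_j\}={}&E\{R_{10}+G'(\tilde\Delta_0)(R_{01}-R_{00})\}\\&+E\big[\pi_{11}\{G(\Delta_0)-G(\tilde\Delta_0)-G'(\tilde\Delta_0)(\Delta_0-\tilde\Delta_0)\}\big].\end{aligned}\tag{S11}$$
The first term is $O(\|\tilde\pi-\pi\|_2\|\tilde\mu-\mu\|_2)$ by the Cauchy–Schwarz inequality.

Let $v=\|\tilde\Delta_0-\Delta_0\|_\infty$. The pieces of $G$ have bounded first and second derivatives on $I$. The integrand of the second term is therefore always $O(v)$, and it is $O(v^2)$ unless a break point lies between $\Delta_0$ and $\tilde\Delta_0$, endpoints included. By Assumption 4(b), that event has probability $O(v)$. So the second term is $O(v^2)$.

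The same split shows that $\|G'(\tilde\Delta_0)-G'(\Delta_0)\|_2\to0$ as $v\to0$. Hence $\|\phi(\cdot;\hat\eta)-\phi(\cdot;\eta)\|_2=o_P(1)$ in each fold. Conditioning on the training folds and applying Chebyshev's inequality together with (S11),
$$\frac1n\sum_i\{\phi(O_i;\hat\eta)-S_iA_i\theta_j\}=\frac1n\sum_i\{\phi(O_i;\eta)-S_iA_i\theta_j\}+o_P(n^{-1/2})+O_P(r_n).$$
The summands on the right are bounded and have mean zero. Dividing by $n^{-1}\sum_iS_iA_i$ gives the rate and the normal limit.

For efficiency, consider $dP_\varepsilon=(1+\varepsilon\xi)\,dP$ with $\xi$ bounded and of mean zero. Its nuisance functions are uniformly within $O(\varepsilon)$ of $\eta$. Apply (S11) under $P_\varepsilon$ with $\tilde\eta=\eta$, enlarging $I$ slightly without adding break points. The bounds above give
$$E_\varepsilon\{\phi(O;\eta)-SA\,\theta_j(P_\varepsilon)\}=O(\varepsilon^2).$$
Thus $\theta_j(P_\varepsilon)=\theta_j+\varepsilon E({\rm EIF}_j\,\xi)+O(\varepsilon^2)$. Such scores are dense in the nonparametric tangent space, so ${\rm EIF}_j$ is the efficient influence function. ∎
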